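# The Communication Cost of Accuracy in Distributed Robust Subspace Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits are needed to compute a robust $d$-dimensional subspace of a dataset in $\mathbb R^D$ that is split among the nodes of a network. We consider the Geometric Median Subspace (GMS) estimator and Tyler's M-estimator on *regular* datasets. These have a spectral gap, a noise level $\sigma$, and a stable, linearly convergent reweighting iteration. For two nodes, $d\le cD$ and subspace error $\varepsilon\le c\sigma$, where $c$ is an absolute constant, the cost is $\min\{D^2,\sigma^2dD/\varepsilon^2\}$ bits up to logarithmic factors. The lower bound allows randomization and any number of rounds. PCA on the same datasets needs only $dD$ bits up to logarithmic factors. Consequently, exchanging $d$ eigenvectors per round at polylogarithmic precision cannot give a dimension-free linear rate for GMS. For $K$ nodes and inverse polynomial accuracy, we also prove a lower bound of order $KD^2$, which extends to Reaper.

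## 1. Introduction

Communication is often the scarcest resource in a distributed computation. Its cost is well understood for Principal Component Analysis (PCA). Optimal protocols for low-rank approximation are known [3]. Given a spectral gap, the principal subspace can be computed at a linear rate from matrix-vector products [7], even with quantized messages [2].

Robust Subspace Recovery (RSR) replaces PCA by estimators that resist outliers. Examples are GMS [23], Reaper [13], the Fast Median Subspace (FMS) [12] and Tyler's M-estimator [17, 22]. Huroyan and Lerman [11] gave distributed implementations of the first three. Their consensus algorithm for GMS, called CBGA-GMS, exchanges $D\times D$ matrices, although its output has only about $dD$ parameters. They suggest exchanging $d$ eigenvectors instead, and leave the convergence of this variant open [11, §3.4].

Existing lower bounds do not say whether such a saving is possible. Bounds for distributed regression and linear programming appear in [8, 18], and bounds for statistics of matrix products in [21]. Nearly optimal coresets are known for the sum-of-distances objective [15], but they concern summaries that preserve objective values. We know of no earlier work that determines the interactive cost of the GMS or Tyler subspace as a function of the accuracy.

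This work determines that cost for regular datasets. A robust estimator assigns a weight to each point, and this weight depends on inner products between points held by different nodes. We construct datasets whose robust subspace reveals order $D$ such inner products at once. The main step is to control the nonlinear reweighting under perturbations whose size does not shrink with $D$. This is what yields the sharp exponent of $\varepsilon$.

The hardness of inner products is the Gap-Hamming phenomenon [5, 10, 19], and we prove the version that we need directly. The matching protocol estimates the weights by random projections, as Spielman and Srivastava [16] did for effective resistances.

The rest of the paper has the following structure: §2 reviews the estimators and the communication model; §3 states the bounds and describes the hard datasets; §4 treats Reaper; and Appendix A contains the proofs.

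## 2. Review of the Estimators and the Communication Model

The data points $x_1,\dots,x_N$ are the nonzero columns of a matrix $X\in\mathbb R^{D\times N}$ of rank $D$. The symbol $\|\cdot\|$ denotes the Euclidean or the operator norm. The distance between two subspaces is the Frobenius distance between their orthoprojectors. The letters $c,C$ denote positive absolute constants that may change from line to line.

### 2.1. Review of GMS and Tyler's M-estimator

GMS minimizes $F(Q)=\sum_j\|Qx_j\|$ over symmetric $Q$ of trace one. It returns the span of the bottom $d$ eigenvectors of the minimizer $\hat Q$. Tyler's estimator minimizes $\frac1N\sum_j\log(x_j^T\Sigma^{-1}x_j)+\frac1D\log\det\Sigma$ over $\Sigma\succ0$. It returns the span of the top $d$ eigenvectors.

Both are computed by iterative reweighting. For log-weights $s\in\mathbb R^N$, let
$$M(s)=\sum_je^{s_j}x_jx_j^T,\qquad \Psi_j(s)=-\frac1p\log\big(x_j^TM(s)^{-p}x_j\big).$$
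The iteration is $s\mapsto\Psi(s)$, with $p=2$ for GMS and $p=1$ for Tyler's estimator. The starting point $s=0$ corresponds to PCA.

The map $\Psi$ commutes with adding a constant to all coordinates. We therefore use the seminorm $\operatorname{osc}(s)=\max_js_j-\min_js_j$, and call $s$ a *fixed point* if $\operatorname{osc}(\Psi(s)-s)=0$.

**Definition 1.** Let $\kappa\ge2$ and $0<\sigma\le1/2$. For given $d$ and $p$, a dataset is *$(\kappa,\sigma)$-regular* if it has a fixed point $s^*$ with the following properties.

- **(R1)** For $s\in\{0,s^*\}$, let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $M(s)$. Then $\lambda_d\ge(1+1/\kappa)\lambda_{d+1}$, and $\sigma^2\lambda_1,\dots,\sigma^2\lambda_d,\lambda_{d+1},\dots,\lambda_D$ all lie in $[1/\kappa,\kappa]$.
- **(R2)** If $0\le\eta\le1/\kappa$, $s^0=0$ and $\operatorname{osc}(s^{t+1}-\Psi(s^t))\le\eta$ for all $t$, then $\operatorname{osc}(s^t-s^*)\le\kappa(e^{-t/\kappa}+\eta)$ for all $t$.

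Regular datasets are thus easy for a single processor. The next lemma is proved in §A.1.

**Lemma 1.** *On a regular dataset the estimator is unique (up to scale if $p=1$). Its subspace is the top $d$-dimensional eigenspace of $M(s^*)$. If $p=2$, then $\hat Q=M(s^*)^{-1}/\operatorname{tr}M(s^*)^{-1}$.*

### 2.2. Protocols

The points are divided among $K$ nodes of a connected network. The nodes know the network and the parameters, and local computation is free. They exchange bits, and the bits sent so far determine who communicates next. Cost is measured in the worst case.

A protocol has *accuracy $\varepsilon$* on a class of datasets if, on each of them, a designated node outputs a subspace within distance $\varepsilon$ of the estimator's subspace with probability at least $2/3$. Our lower bounds hold even with shared randomness and when every node sees every message.

## 3. The Cost of Distributed GMS and Tyler's M-estimator

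We state the bounds in §3.1, apply them to CBGA-GMS in §3.2 and construct the hard datasets in §3.3.

### 3.1. Lower and Upper Bounds

**Theorem 1.** *Let $K\ge2$, $1\le d\le cD$ and $0<\sigma\le1/2$. There is an open set $\mathcal B$ of datasets with $8(D-d)$ points per node, all $(C,\sigma)$-regular for both estimators, with the following property. If $0<\varepsilon\le c\sigma\sqrt d/K^3$, then every protocol with accuracy $\varepsilon$ on $\mathcal B$, for either estimator, sends at least*
$$c\,KD\,\min\Big\{D,\ \frac{\sigma^2d}{K^6\varepsilon^2}\Big\}\quad\text{bits.}$$

**Theorem 2.** *Let $0<\varepsilon\le1$ and $\ell=\log(NK/(\sigma\varepsilon))$. For either estimator and any connected network, there is a protocol with accuracy $\varepsilon$ on all $(\kappa,\sigma)$-regular datasets that sends*
$$O_\kappa\big(\ell^4\min\{D^2,\ dD(1+\sigma^2/\varepsilon^2)\}\big)$$
*bits over each edge. For the PCA subspace of these datasets, $O_\kappa(\ell^2dD)$ bits per edge suffice. In both protocols every node learns the output.*

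The proofs appear in §A.3 and §A.4. Taking $K=2$ gives a tight bound.

**Corollary 1.** *Fix $\kappa\ge C$, and let $d\le cD$ and $\varepsilon\le c\sigma$. For two nodes and either estimator, the optimal cost of accuracy $\varepsilon$ on $(\kappa,\sigma)$-regular datasets is $\min\{D^2,\sigma^2dD/\varepsilon^2\}$, up to a factor $O_\kappa(\ell^4)$.*

The two hard local datasets can be placed on opposite sides of any cut of a larger network, with the other nodes left empty. In this parameter range, Theorem 2 is therefore optimal on every edge of a tree, up to the same factor. We do not claim that the factor $K^6$ in Theorem 1 is optimal.

### 3.2. Consequences for CBGA-GMS

If $\varepsilon\le c\sigma K^{-3}\sqrt{d/D}$, then Theorem 1 requires $cKD^2$ bits. This is a constant number of bits per entry of the data matrix, even when the output is a single line. Substituting $K=2$ and $\varepsilon=c\sigma/\sqrt{bT}$ gives a limit on low-rank messages.

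**Corollary 2.** *Let $d\le cD$. Suppose that two nodes run $T$ rounds and exchange at most $b\,dD$ bits per round, where $1\le bT\le cD/d$. Then they cannot achieve accuracy $c\sigma/\sqrt{bT}$ on $\mathcal B$.*

The variant suggested in [11, §3.4] is of this form, with $b$ proportional to the word length. For fixed $d$ and $\sigma$, and $b$ polylogarithmic in $D$, no algorithm of this form has a dimension-free linear rate on $\mathcal B$. The centralized iteration has such a rate by (R2).

These bounds concern the task of reproducing the estimator of the whole dataset, which is what CBGA-GMS does. They do not concern the statistical estimation of a planted subspace or noiseless exact recovery.

### 3.3. The Hard Datasets

Let $n=D-d$, $q=\lfloor n/3\rfloor$ and $N=8nK$. Write $\mathbb R^n=V_1\oplus V_2\oplus V_3$, with dimensions $q$, $q$ and $n-2q$. Let $e^a_i$ be the standard basis of $V_a$. Let $h_i^a$ be its orthonormal Hartley basis, whose entries in dimension $r$ are $(\cos(2\pi il/r)+\sin(2\pi il/r))/\sqrt r$.

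Every node starts with the same $8n$ unit vectors $u\in\mathbb R^n$, arranged in *groups*:

- for each $i\le q$, three copies of the *tetrahedron*
$$\{(\omega_1e_i^1+\omega_2e_i^2+\omega_3e_i^3)/\sqrt3:\ \omega\in\{\pm1\}^3,\ \omega_1\omega_2\omega_3=1\};$$
- all *standard pairs* $\pm e_i^a$ and all *Hartley pairs* $\pm h_i^a$;
- two extra pairs $\pm e_i^3$ for each $q<i\le n-2q$.

Each group sums to zero, and $\sum uu^T=8I$ at each node.

For every $r\ge d$ there are $r$ vectors $\xi\in\mathbb R^d$ of norm $\sqrt d$ with $\sum\xi\xi^T=rI$ [9]. We use one such family to label the tetrahedra of index $i$ by $\xi(i)$, and another to label the pairs. Each vector $u_j$ inherits the label $\xi_j$ of its group.

Let $Y_0$ have columns $(\xi_j,\sqrt n\,u_j)/\sqrt N$, so that $Y_0Y_0^T=I$. For $Z\in\mathbb R^{D\times N}$ with columns $Z_j$, define
$$\|Z\|_\star=\max\{\|Z\|,\ \sqrt K\max_j\|Z_j\|\},\qquad S=\operatorname{diag}(\sigma^{-1}I_d,I_n),$$
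$$\mathcal B_r=\{S(Y_0+Z):\ \|Z\|_\star<r\}.$$
Up to scale, the center $SY_0$ has unit variance along $\mathbb R^d$ and variance $\sigma^2$ in every orthogonal direction. It has no outliers. The next lemma is proved in §A.2.

**Lemma 2.** *There is an absolute $r_0>0$ such that, for $d\le cD$ and $p\in\{1,2\}$, every dataset in $\mathcal B=\mathcal B_{r_0}$ is $(C,\sigma)$-regular. Normalize $s^*$ to have mean zero and set $w_j(Z)=e^{s_j^*}$. Then $w_j(0)=1$. On $\|Z\|_\star<r_0$, the first three derivatives of each $w_j$ have multilinear norms at most $C$ with respect to $\|\cdot\|_\star$.*

The lower bound also holds under the two conventions of [11].

First, [11] minimizes a smoothed objective $F^\delta\ge F$, which equals $F$ wherever all $\|Qx_j\|\ge\delta$. On $\mathcal B$ we have $\|\hat Qx_j\|\ge c/(D\sqrt K)$, by the estimates in §A.2. For smaller $\delta$ the minimizer is unchanged.

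Second, [11] assumes that no local dataset is covered by two hyperplanes. Each node has at least $2D-1$ points, so it can ensure this by an arbitrarily small private perturbation. By continuity, this does not affect the reduction in §A.3.

## 4. Distributed Reaper

Reaper minimizes $\sum_j\|x_j-Px_j\|$ subject to $0\preceq P\preceq I$ and $\operatorname{tr}P=d$. It returns the span of the top $d$ eigenvectors. Near the center of $\mathcal B$ it coincides with GMS, which gives the following result, proved in §A.5.

**Theorem 3.** *Let $K\ge2$, $1\le d\le cD$, $0<\sigma\le1/2$ and $r=c_0\sigma^2d/D$, where $c_0$ is a small absolute constant. Reaper has a unique solution on every dataset in $\mathcal B_r$. If $\varepsilon\le cK^{-3}(\sigma^2d/D)^{5/2}$, then every protocol for Reaper with accuracy $\varepsilon$ on $\mathcal B_r$ sends at least $cKD^2$ bits.*

We do not determine the sharp dependence on $\varepsilon$ for Reaper, and our argument does not apply to FMS.

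## Appendix A. Supplementary Details

### A.1. Proof of Lemma 1

Suppose that a continuous path of fixed points joins $s^*$ to $s'$. For any $\eta>0$, a sequence as in (R2) can converge toward $s^*$, jump to it, follow the path in small steps and then stay at $s'$. Hence $\operatorname{osc}(s'-s^*)\le\kappa\eta$ for all small $\eta$, so $s'-s^*$ is constant.

Let $p=2$. For $Q\succ0$, put $s_j(Q)=-\log\|Qx_j\|$. By convexity, a trace-one $Q\succ0$ minimizes $F$ if and only if $QM(s(Q))+M(s(Q))Q$ is a multiple of $I$. By uniqueness for the Lyapunov equation, this means $Q\propto M(s(Q))^{-1}$.

Positive definite minimizers therefore correspond to fixed points, and $s^*$ gives the stated $\hat Q$. A second minimizer would give a segment of minimizers that are positive definite near $\hat Q$. This would be a nontrivial path of fixed points, which is impossible.

For $p=1$, stationary points likewise correspond to fixed points. The objective is geodesically convex [20, 22], so the same argument applies with a geodesic in place of the segment. ∎

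### A.2. Proof of Lemma 2

*Step 1: Uniform analyticity.* Let $Y=Y_0+Z$ have columns $y_j$, and let $G=Y\operatorname{diag}(e^s)Y^T$. Then $M(s)=SGS$, and
$$f_j:=x_j^TM(s)^{-p}x_j=\begin{cases}y_j^TG^{-1}y_j,&p=1,\\ y_j^TG^{-1}S^{-2}G^{-1}y_j,&p=2.\end{cases}$$
Put $\tau=\sigma^{2(p-1)}$. At $(s,Z)=(0,0)$, every $f_j$ equals $f_0=(\tau d+n)/N\ge1/(8K)$.

Now allow complex $s$ and $Z$ with $\|s\|_\infty,\|Z\|_\star\le r\le c$. Then $\|G-I\|\le Cr$, $\|y_j\|\le C/\sqrt K$ and $\|Z_j\|\le r/\sqrt K$. Since $\|S^{-2}\|\le1$, we get $|f_j/f_0-1|\le Cr$.

Let $\mathcal E$ be the space of mean-zero vectors with the norm $\|\cdot\|_\infty$. Let $\Phi(s,Z)\in\mathcal E$ be $\Psi(s)$ minus its mean. We have shown that $\Phi(0,0)=0$ and that $\Phi$ is holomorphic and bounded on a ball of absolute radius. By Cauchy's estimates, its derivatives of any fixed order are bounded by absolute constants on a smaller ball.

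*Step 2: The Jacobian.* Differentiating $\Psi$ in $s$ at $(0,0)$ gives
$$J_{jl}=\frac{(\xi_j^T\xi_l+n\,u_j^Tu_l)(\tau\,\xi_j^T\xi_l+n\,u_j^Tu_l)}{N(\tau d+n)}.$$
We compare it with the stochastic matrix $J^\circ_{jl}=(u_j^Tu_l)^2/(8K)$. Both are symmetric with row sums one, so both preserve $\mathcal E$. We have $\sum_l(\xi_j^T\xi_l)^2=Nd$ and $\sum_l(n\,u_j^Tu_l)^2=Nn$. The Cauchy–Schwarz inequality then gives
$$\|J-J^\circ\|_{\infty\to\infty}\le4\sqrt{d/n}.\tag{1}$$

*Step 3: Mixing.* In dimension $r$, the squared Hartley entries are $(1+\sin(4\pi il/r))/r$. Summed over $l$, the sines give zero and their squares give at most $r/2$. Hence
$$\sum_l(e_i^Th_l)^2(e_{i'}^Th_l)^2\ge\frac1{2r}\quad\text{for all }i,i'.$$

From any point, the Markov chain $J^\circ$ moves to a standard pair with probability $1/4$. From a standard pair in $V_a$, it reaches the pairs $\pm e_i^a$ in two more steps with probability at least $1/(32\dim V_a)\ge1/(64q)$. From there it moves to any given tetrahedral point of index $i$ with probability $1/(24K)$.

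There are $12qK$ tetrahedral points, so all rows of $(J^\circ)^4$ dominate a common measure of mass $1/512$. Thus $(J^\circ)^4$ contracts $\operatorname{osc}$ by the factor $511/512$.

For an absolute integer $\nu$, the norm of $(J^\circ)^\nu$ on real or complex $\mathcal E$ is therefore at most $1/4$. By (1), if $d\le cD$, then on $\mathcal E$
$$\|J\|\le2,\qquad\|J^\nu\|\le1/2,\qquad\|(I-J)^{-1}\|\le C.\tag{2}$$

*Step 4: Contraction.* The norm $|s|=\sum_{i<\nu}\|J^is\|_\infty$ satisfies $\|s\|_\infty\le|s|\le2^\nu\|s\|_\infty$. It also satisfies $|Js|\le(1-2\mu)|s|$, where $\mu=2^{-\nu-2}$.

By Step 1, there are absolute $r_1,r_2>0$ such that, whenever $\|Z\|_\star<r_2$, the map $\Phi(\cdot,Z)$ is $(1-\mu)$-Lipschitz on $|s|\le r_1$ and $|\Phi(0,Z)|\le\mu r_1/2$. Its iterates converge uniformly to a bounded holomorphic function $s^*(Z)$ with $s^*(0)=0$. Cauchy's estimates give the derivative bounds for $r_0\le r_2/2$.

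Iterates with errors of size $\eta\le c$ remain in $|s|\le r_1$ and satisfy $|s^t-s^*|\le(1-\mu)^tr_1+C\eta$. This gives (R2). For small $r_0$ we have $0.9\,S^2\preceq M(s)\preceq1.1\,S^2$ at $s=0$ and $s=s^*$. This gives (R1). ∎

### A.3. Proof of Theorem 1

We define a random dataset, prove two lemmas about it and then combine them.

Fix an integer $1\le m<q$ and let $q'=(m+1)\lfloor q/(m+1)\rfloor\ge q/2$. Node $k$ independently draws a $q'\times q'$ block diagonal matrix $U_k$. Its blocks are independent, have size $m+1$ and have zero diagonal. Their other entries are standard Gaussian, conditioned on the block having norm at most $7\sqrt m$.

Before conditioning, a block has expected norm at most $2\sqrt{m+1}\le7\sqrt m-4$. By Gaussian concentration, each conditioning event has probability at least $1-e^{-8}$ [6].

The law of $U=(U_k)_k$ is a standard Gaussian conditioned on a convex set. It therefore satisfies the Poincaré inequality [4]
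$$\operatorname{Var}\varphi(U)\le\mathbb E\|\nabla\varphi(U)\|^2.\tag{3}$$

Regard the $i$th row $U_{k,i}$ as a vector in $V_3$. It has $m$ free entries and is orthogonal to $e_i^3$. Split the nodes into sets $\mathcal K_1,\mathcal K_2$ of sizes $\lfloor K/2\rfloor$ and $\lceil K/2\rceil$, and fix $0<\theta\le c$. For each $i\le q'$, a node $k\in\mathcal K_a$ makes the replacement
$$\pm e_i^a\ \longrightarrow\ \pm\big(e_i^a+\theta\,U_{k,i}/\sqrt m\big).$$
This defines a perturbation $Z(U)$ that is linear in $U$, with
$$\|Z(U)\|_\star\le\theta m^{-1/2}\max_k\|U_k\|.\tag{4}$$
The random dataset thus lies in $\mathcal B_{8\theta}$. Let $\hat P$ be the projector onto its robust subspace, and define
$$\zeta_i=\Big\langle\sum_{k\in\mathcal K_1}U_{k,i},\sum_{k\in\mathcal K_2}U_{k,i}\Big\rangle\quad(i\le q'),\qquad\rho=K\sqrt{q'm}.$$

If $\varphi$ is linear with gradient norm $L$, then (3), applied to $\varphi$ and $\varphi^2$, gives $\mathbb E\varphi^2\le L^2$ and $\mathbb E\varphi^4\le5L^4$. Applying this to the two factors of $\zeta_i$ in turn yields
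$$\mathbb E\zeta_i^2\le K^2m,\qquad\mathbb E\zeta_i^4\le25K^4m^2,\qquad\mathbb E\|\zeta\|^4\le25\rho^4.\tag{5}$$
Below, $\|\cdot\|_{L^2}$ is the root mean square of the Euclidean or Frobenius norm.

#### A.3.1. The subspace reveals the inner products

**Lemma 3.** *There is a linear map $\mathcal D$, independent of $U$, such that*
$$\|\mathcal D(P)\|\le\frac{C\rho K\sqrt m}{\sigma\theta^2\sqrt d}\,\|P\|_F\ \text{ for all }P,\qquad\|\mathcal D(\hat P)-\zeta\|_{L^2}\le C\rho\big(\theta K+\sqrt{d/n}\big).$$

*Proof. Step 1: Expansion of the weights.* For $a=1,2$, let
$$v_i^a=\frac{\theta}{4K\sqrt m}\sum_{k\in\mathcal K_a}U_{k,i},\qquad A_a=\sum_i\big(e_i^a(v_i^a)^T+v_i^a(e_i^a)^T\big).$$
Put $z_i=\langle v_i^1,v_i^2\rangle=\theta^2\zeta_i/(16K^2m)$, with $z_i=0$ for $i>q'$. Call a quadratic term *mixed* if it is bilinear in the inputs of $\mathcal K_1$ and $\mathcal K_2$.

The perturbed groups still sum to zero. Hence, at $s=0$,
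$$G=\operatorname{diag}(I_d,\ I+A_1+A_2+A'),\qquad Nf_j=\tau d+n\,\tilde u_j^T(I+A_1+A_2+A')^{-p}\tilde u_j.$$
Here $\tilde u_j$ is the perturbed $u_j$, and $A'$ is quadratic with no mixed terms.

The quadratic form in this display has no term linear in $U$. Indeed, $\tilde u_j-u_j$ is orthogonal to $u_j$. Also $u_j^TA_au_j=0$: this is clear when $u_j$ lies in one of $V_1,V_2,V_3$, and for tetrahedral points it follows from $v_i^a\perp e_i^3$.

The displacement $\tilde u_j-u_j$ contributes no mixed term, because $A_2V_1=A_1V_2=0$. Moreover,
$$A_1A_2=\sum_{i,l}\langle v_i^1,v_l^2\rangle\,e_i^1(e_l^2)^T.$$
The mixed term of the form is therefore $p(p+1)u_j^TA_1A_2u_j$. It equals $p(p+1)\omega_3z_i/3$ at a tetrahedral point $(i,\omega)$ and vanishes at all other points.

Consequently $\Phi(0,Z(U))$ has no linear term. Its mixed term is the vector $g\in\mathcal E$ that is supported on the tetrahedra and given by
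$$g_{(i,\omega)}=-\gamma\,\omega_3z_i,\qquad\gamma=\frac{(p+1)n}{3(\tau d+n)}\in[1/3,1].$$
Expanding $s^*=\Phi(s^*,Z)$ shows that $w(Z(U))$ has no linear term, and that its mixed term is $(I-J)^{-1}g$.

On one tetrahedron, $\sum_\omega\omega_3uu^T=\frac43\big(e_i^1(e_i^2)^T+e_i^2(e_i^1)^T\big)$. Summing over the $3K$ copies gives $J^\circ g=g/3$. Therefore
$$(I-J)^{-1}g=\tfrac32g+\tfrac32(I-J)^{-1}(J-J^\circ)g.$$
By (1), (2), (5) and Minkowski's inequality, each coordinate of the last term has $L^2$ norm at most $C\sqrt{d/n}\,\theta^2/(K\sqrt m)$.

*Step 2: Fluctuations.* Let $R_j$ be $w_j(Z(U))$ minus its Taylor polynomial of degree two. Since there is no linear term, Lemma 2 and (4) give
$$\|\nabla_Uw_j\|\le C\theta^2/\sqrt m,\qquad\|\nabla_UR_j\|\le C\theta^3/\sqrt m$$
on the support of $U$. By (3),
$$\operatorname{Var}w_j\le C\theta^4/m,\qquad\operatorname{Var}R_j\le C\theta^6/m.\tag{6}$$
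The means of the $R_j$ need not be this small. The next step removes them.

*Step 3: Symmetry.* For $\alpha\in\{\pm1\}^2$, let $U^\alpha$ be obtained by multiplying the inputs of $\mathcal K_a$ by $\alpha_a$. It has the same law as $U$.

Consider the orthogonal map that fixes $\mathbb R^d$ and multiplies $V_1,V_2,V_3$ by $\alpha_2,\alpha_1,\alpha_1\alpha_2$. It sends the dataset of $U$ to that of $U^\alpha$, up to a permutation within each group. The four permutations act transitively on every group. The weights are the limit of an orthogonally invariant iteration, so $\mathbb Ew_j$ is constant on each group.

Let $Y_L$ and $Y_\perp$ be the first $d$ and last $n$ rows of $Y$. Let $B$ be the lower left block of $G=Y\operatorname{diag}(w)Y^T$. Each group has a single label and sums to zero, so
$$B=Y_\perp\operatorname{diag}(w-\mathbb Ew)Y_L^T.\tag{7}$$
For any matrix $A$ and vector $v$,
$$\|A\operatorname{diag}(v)Y_L^T\|_F^2\le\|A\|^2\,\frac dN\sum_jv_j^2.\tag{8}$$
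In particular, $\|B\|_{L^2}\le C\theta^2\sqrt{d/m}$.

The operator $\mathcal A\varphi(U)=\frac14\sum_\alpha\alpha_1\alpha_2\varphi(U^\alpha)$ is a contraction in $L^2$. On polynomials of degree two it keeps exactly the mixed terms. Thus
$$\mathcal A(w-\mathbb Ew)=(I-J)^{-1}g+\mathcal A(R-\mathbb ER).$$

Let a subscript $3$ select the rows that belong to $V_3$. The symmetry gives $\mathcal AB_3=B_3$. Replacing $Y_3$ by $(Y_0)_3$ in (7) costs at most $C\theta^3\sqrt{d/m}$ in $L^2$, by (4), (6) and (8). We then apply $\mathcal A$ and use Step 1, (6) and (8) to obtain
$$\|B_3-\mathcal L\zeta\|_{L^2}\le C\sqrt{d/m}\,\big(\theta^3+\theta^2\sqrt{d/n}/K\big),\tag{9}$$
where $\mathcal L\zeta:=(Y_0)_3\operatorname{diag}(\tfrac32g)Y_L^T$.

Summing over the $12K$ tetrahedral points of index $i$ shows that row $i$ of $\mathcal L\zeta$ is
$$-\frac{3\sqrt3\,\gamma}{4\sqrt n}\,z_i\,\xi(i)^T.$$
Hence $\mathcal L$ is $\lambda$ times a linear isometry, where
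$$\lambda\rho\ge c\,\theta^2\sqrt{d/m}/K.\tag{10}$$

*Step 4: The projector.* In block form,
$$\sigma^2M(s^*)=\begin{pmatrix}G_{11}&\sigma B^T\\ \sigma B&\sigma^2G_{22}\end{pmatrix},\qquad\|G-I\|\le C\theta.$$
The matrix $\operatorname{diag}(I_d,\sigma^2I_n)$ has a spectral gap of at least $3/4$. The Davis–Kahan theorem therefore gives $\|\hat P-\operatorname{diag}(I_d,0)\|\le C\theta$.

Since $\hat P$ commutes with $M(s^*)$,
$$\hat P_{21}G_{11}-\sigma^2G_{22}\hat P_{21}=\sigma(B\hat P_{11}-\hat P_{22}B).$$
It follows that $\|(1-\sigma^2)\hat P_{21}-\sigma B\|_F\le C\theta(\|\hat P_{21}\|_F+\sigma\|B\|_F)$. For small $\theta$, this gives
$$\big\|(1-\sigma^2)\sigma^{-1}\hat P_{21}-B\big\|_{L^2}\le C\theta\|B\|_{L^2}\le C\theta^3\sqrt{d/m}.\tag{11}$$

Define $\mathcal D(P)=(1-\sigma^2)\sigma^{-1}\mathcal L^+\big((P_{21})_3\big)$, where the pseudoinverse $\mathcal L^+$ has norm $1/\lambda$. Both claims follow from (9), (10) and (11). ∎

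#### A.3.2. The inner products are expensive

**Lemma 4.** *If a protocol sends at most $Kq'm/1000$ bits, then any estimate $\hat\zeta$ made by one of the nodes satisfies $\Pr(\|\hat\zeta-\zeta\|\ge\rho/5)\ge40^{-4}$.*

*Proof.* We may fix the random coins. Given the transcript $\Pi$, the inputs $U_k$ remain independent, since each transcript corresponds to a product set of inputs.

Let $\Gamma_{k,i}$ be the conditional covariance of the $m$ free entries of $U_{k,i}$. Let $\Gamma'_{k,i}$ be obtained by truncating its eigenvalues at one, and put $\beta_{k,i}=\operatorname{tr}(I-\Gamma'_{k,i})/m$.

Gaussians maximize entropy for a given covariance. Summing over the eigenvalues $\lambda$ of $\Gamma_{k,i}$, we get
$$\mathrm{KL}\big(U_{k,i}\mid\Pi\ \big\|\ N(0,I_m)\big)\ge\frac12\sum_\lambda(\lambda-1-\log\lambda)\ge\frac14\sum_\lambda(1-\lambda)_+^2\ge\frac{m\beta_{k,i}^2}4.$$
Relative entropy with respect to a product measure is superadditive. The expected sum of the left sides is therefore at most
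$$I(U;\Pi)+\mathrm{KL}\big(U\,\|\,N(0,I)\big)\le\frac{Kq'm}{1000}-Kq'\log(1-e^{-8})\le\frac{Kq'm}{500}.$$
The average of $\mathbb E\beta_{k,i}$ over $k$ and $i$ is thus at most $\sqrt{4/500}<1/9$.

Suppose that the estimating node is in $\mathcal K_2$; the other case is symmetric. Reveal to it all inputs of $\mathcal K_2$. The conditional variance of $\zeta_i$ is then $v^T(\sum_{k\in\mathcal K_1}\Gamma_{k,i})v$, where $v=\sum_{l\in\mathcal K_2}U_{l,i}$. Given $\Pi$, its expectation is at least
$$\sum_{k\in\mathcal K_1,\,l\in\mathcal K_2}\operatorname{tr}(\Gamma'_{k,i}\Gamma'_{l,i})\ge m\sum_{k\in\mathcal K_1,\,l\in\mathcal K_2}(1-\beta_{k,i}-\beta_{l,i})\ge m\Big(\frac{2K^2}9-K\sum_{k=1}^K\beta_{k,i}\Big).$$
The first inequality uses $\operatorname{tr}((I-\Gamma'_{k,i})(I-\Gamma'_{l,i}))\ge0$. Summing over $i$ shows that every estimate has mean squared error at least $\rho^2/9$.

Now assume that the claim fails, and project $\hat\zeta$ onto the ball of radius $40\rho$. By (5), the projected estimate has error below $\rho/5$ outside an event of probability at most $26\cdot40^{-4}$. On that event its squared error is at most $2(40\rho)^2+2\|\zeta\|^2$. By (5) and the Cauchy–Schwarz inequality, its mean squared error is at most
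$$\rho^2\big(1/25+104/40^2\big)<\rho^2/9,$$
a contradiction. ∎

#### A.3.3. Conclusion of Theorem 1

Consider a protocol with accuracy $\varepsilon$ on $\mathcal B_{8\theta}$. Repeat it a constant number of times, and select an output that is within $2\varepsilon$ of more than half of the outputs. The selected projector $P$ satisfies $\|P-\hat P\|_F\le3\varepsilon$, except with probability $40^{-4}/3$.

Assume that $d\le cD$ and
$$\theta\le c/K,\qquad\varepsilon\le c\,\sigma\theta^2\sqrt{d/m}/K.\tag{12}$$
By Lemma 3 and Markov's inequality, $\|\mathcal D(\hat P)-\zeta\|<\rho/10$, except with probability $40^{-4}/3$. Lemma 3 also gives $\|\mathcal D(P-\hat P)\|<\rho/10$ whenever $\|P-\hat P\|_F\le3\varepsilon$.

Applying Lemma 4 to $\hat\zeta=\mathcal D(P)$ shows that, under (12), the original protocol sends at least $cKDm$ bits. Finally, take $\theta=c/K$ and
$$m=\min\Big\{q-1,\ \Big\lfloor\frac{c'\sigma^2d}{K^6\varepsilon^2}\Big\rfloor\Big\},$$
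with $c'$ small enough for (12). The assumption on $\varepsilon$ ensures that $m\ge1$. ∎

### A.4. Proof of Theorem 2

Implicit constants in this proof depend on $\kappa$.

*Step 1: Products and eigenspaces.* Fix a rooted spanning tree. To multiply a vector by a sum of locally known matrices, send the vector down the tree and add the local products on the way up.

Each linear computation below consists of $O(\ell)$ products with matrices of norm $O(1)$. Rounding to $O(\ell)$ bits per coordinate therefore makes its additive error at most $e^{-C'\ell}$, for any prescribed constant $C'$. Each product costs $O(D\ell)$ bits per edge.

Let $A=\sigma^2M(s)$, where $\|s\|_\infty=O(1)$, and assume a constant relative gap after its $d$th eigenvalue. Let $V$ be an orthonormal basis of the top eigenspace. The root draws a Gaussian $D\times d$ matrix $\Omega$. With probability at least $0.95$, both $\|\Omega\|$ and $\|(V^T\Omega)^{-1}\|$ are $O(D)$.

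On this event, the tangent of the largest angle between the ranges of $A^\nu\Omega$ and $V$ is $O(D^2)(\lambda_{d+1}/\lambda_d)^\nu$. For $\nu=O(\ell)$, the least singular value of $A^\nu\Omega$ is at least $e^{-O(\ell)}$, so rounding is harmless. All nodes thus obtain the eigenspace within distance $\sigma\varepsilon/2$, using $O(dD\ell^2)$ bits per edge. The case $s=0$ proves the claim for PCA.

*Step 2: Preconditioning.* Let $P_0$ be the PCA projector and $\tilde P$ its approximation. Set
$$S_0=\sigma^{-1}P_0+I-P_0,\qquad\tilde S=\sigma^{-1}\tilde P+I-\tilde P.$$
Then $\|\tilde S^{-1}S_0-I\|\le1/2$. By (R1), whenever $\|s\|_\infty=O(1)$, the matrix $\tilde G=\tilde S^{-1}M(s)\tilde S^{-1}$ has its spectrum in $[1/\Lambda,\Lambda]$ for a known $\Lambda=O(1)$.

*Step 3: One reweighting step.* We have $e^{-p\Psi_j(s)}=\|H\tilde S^{-1}x_j\|^2$, where $H=\tilde G^{-1/2}$ if $p=1$ and $H=\tilde S^{-1}\tilde G^{-1}$ if $p=2$. For a vector $v$, the network computes $H^Tv$ from $O(\ell)$ terms of the binomial series in $I-\tilde G/\Lambda$ and broadcasts it. Each node then evaluates $\langle v,H\tilde S^{-1}x_j\rangle$ for its own points. Since $\|H^{-1}\|=O(1/\sigma)$, the errors are negligible relative to $\|H\tilde S^{-1}x_j\|$.

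Let $\eta=c_\kappa\min\{1,\varepsilon/(\sigma\sqrt d)\}$ for a small $c_\kappa>0$. Average the squared inner products over $O(\ell/\eta^2)$ fresh random sign vectors $v$. This estimates all $N$ squared norms within a factor $1\pm\eta/10$, except with probability $e^{-C'\ell}$ [1]. If that is more than $D$ vectors, sum over the $D$ coordinate vectors instead.

The nodes now hold $s'$ with $\operatorname{osc}(s'-\Psi(s))\le\eta$. They subtract from every coordinate a common rounded value of $s'_1$. Along the iteration from $s^0=0$, (R2) then gives $\|s^t\|_\infty\le2\kappa+2$, so Step 2 applies inductively.

After $T=O(\ell)$ steps, $\operatorname{osc}(s^T-s^*)\le2\kappa\eta$ with probability at least $0.95$. These steps cost $O(D\ell^3\min\{D,\ell/\eta^2\})$ bits per edge.

*Step 4: The output.* We use a relative perturbation argument in the manner of [14]. Let $\tilde M=M(s^T)$. A positive multiple $M'$ of $M(s^*)$ satisfies $e^{-\kappa\eta}M'\preceq\tilde M\preceq e^{\kappa\eta}M'$. Hence $\tilde M$ has a constant relative gap, and $\Delta=M'^{-1/2}(M'-\tilde M)\tilde M^{-1/2}$ has norm $O(\eta)$.

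Take eigenpairs $(\lambda_i,v_i)$ of $M'$ and $(\tilde\lambda_j,\tilde v_j)$ of $\tilde M$ with $i\le d<j$. Then
$$v_i^T\tilde v_j=\frac{(\lambda_i\tilde\lambda_j)^{1/2}}{\lambda_i-\tilde\lambda_j}\,v_i^T\Delta\tilde v_j.$$
The fraction is $O(\sigma)$ by (R1). Summing squares shows that the two top eigenspaces are within distance $O(\sigma\eta\sqrt d)\le\varepsilon/2$.

The protocol ends by applying Step 1 to $\tilde M$. Its failure probability is at most $0.15$, and the costs add up to the stated bound. ∎

### A.5. Proof of Theorem 3

The substitution $P=I-nQ$ turns Reaper into GMS with the additional constraint $0\preceq nQ\preceq I$. On $\mathcal B_r$, Lemma 2 gives
$$(1-Cr)S^{-2}\preceq M(s^*)^{-1}\preceq(1+Cr)S^{-2}.$$
By Lemma 1, $\hat Q\succ0$ and
$$n\|\hat Q\|\le\frac{n(1+Cr)}{(n+\sigma^2d)(1-Cr)}\le1,$$
provided that $c_0$ is small. The unique GMS minimizer is thus feasible. Hence $I-n\hat Q$ is the unique Reaper solution, and the two subspaces agree.

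Now apply §A.3.3 with $\theta=r/(8K)$ and $m=q-1$. Condition (12) holds when $\varepsilon\le cK^{-3}(\sigma^2d/D)^{5/2}$, and the resulting bound is $cKD^2$. ∎
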